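# How Much Faster Can Many Agents Learn Than One?

Claude

*Autonomous unpublished manuscript*

## Abstract

In concurrent reinforcement learning, $k$ agents act in independent copies of one Markov decision process (MDP) and share what they see. The usual aim is to learn $k$ times faster than a single agent, and it is natural to regard this as the best possible. We show that it is not, and we find the true limit. For every class of $N$ MDPs and every learning task, one agent can imitate a team of $k$ agents with a slowdown of $O(k\log N)$. No resets or mixing assumptions are needed, and the bound does not depend on the numbers of states and actions. For every $k\ge2$ and every large $N\ge k^2$, a speed-up of order $k\log N$ is attained, for the task of finding a near-optimal policy in an episodic MDP. Superlinear speed-up persists when the dynamics are known and only the rewards must be estimated. With $d$ reward parameters, the largest speed-up is $\Theta(k\log d)$. With a separate parameter for each of $n$ states, it can still be $\Omega(k\log\log n)$. In particular, two agents can explore a known MDP faster than the best single agent by an unbounded factor.

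## 1 Introduction

Much of the data used in reinforcement learning (RL) is collected in parallel. A service interacts with many customers at once, a laboratory operates several robots, and a simulator is run in many copies. In each case several agents face the same unknown environment, and what one of them observes can immediately guide the others. This setting is known as *concurrent* RL [SNB+13, GB15, DVR18].

The standard measure of success is *linear speed-up*: $k$ agents should finish in a $1/k$ fraction of the time needed by one. There is a simple reason to expect that no more is possible. A single agent could play the part of the first team member, then that of the second, and so on, and collect the same data in $k$ times as many steps.

This argument fails when the team members react to each other. The next action of the first member may depend on what the second has just seen, and vice versa. A single agent would then have to switch between the two parts in the middle of a trajectory, and it may be unable to return to the state it left. Resets do not remove the difficulty, since they lead to the initial state only. We are therefore led to ask: *can $k$ cooperating agents learn more than $k$ times faster than the best single agent, and if so, by how much?* We answer this question up to an absolute constant in terms of the size of the model class.

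### 1.1 Related Work

Earlier comparisons between one agent and many fall into three groups.

1. *Concurrent RL.* Guarantees showing that the cost of learning can be divided among the agents are known for PAC learning [GB15, PP16] and for regret [LRM22]. Coordination through posterior sampling is proposed in [DVR18]. The trade-off between the number of agents and the number of learning phases is studied in [BLM26]. These works do not bound the advantage of an arbitrary team over an optimal single agent.

2. *Parallel random walks.* Alon et al. [AAK+11, Conjecture 10] conjectured that $k$ independent walks, started at the worst vertex, cover a graph at most $O(k)$ times faster than one walk. Bounds of $O(k^2)$ and $O(k\log n)$ for $n$ vertices appear in [ER09, ES11], and further results appear in [HS21, RSS23]. Random walks take no actions, so they cannot coordinate.

3. *Stronger access to the environment.* Two robots can learn unlabeled directed graphs that one robot cannot learn efficiently [BS94]. There the robots detect each other's presence, which provides observations that a single robot lacks. The benefit of being allowed to return to previously visited states is studied in [MFR24]. Our agents have neither ability.

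The closest question that we know of was raised by De Paola et al. [DZMR25]. They ask whether specializing the policies of $k$ parallel agents can surpass a factor-$k$ acceleration, and they study it through the entropy of the collected data. We take the optimal adaptive single agent as the baseline. Against this baseline, we are not aware of an earlier superlinear separation for concurrent RL, or of an upper bound that holds for all tasks.

### 1.2 Main Contributions

We first describe what the results say about concurrent learning, and then the methods behind them.

#### 1.2.1 Conceptual Contributions

**The limit of concurrency.** The following table gives the largest possible speed-up of $k\ge2$ agents. The lower bounds assume that $N$, $d$ or $n$ is at least $k^2$ and larger than an absolute constant.

| Setting | Largest speed-up |
|---|---|
| Any task over a class of $N$ MDPs | $\Theta(k\log N)$ |
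| Known dynamics, estimating $d$ reward parameters | $\Theta(k\log d)$ |
| Known dynamics, estimating the rewards of $n$ states | between $\Omega(k\log\log n)$ and $O(k\log n)$ |

The last row disproves the analogue for MDPs of the conjecture of [AAK+11]. We do not determine the exact order in that row.

**The role of communication.** In an episodic problem, a team that communicates only between episodes gains at most a linear factor, however specialized its policies are. In contrast, one exchange of messages within an episode suffices to attain the first two rows of the table.

#### 1.2.2 Technical Contributions

For the upper bound, the single agent plays one member of the team and simulates the others. Each simulated teammate is placed in its *own, independent* draw from the posterior. The law of the transcript then factors across the agents, so an inequality of Jayram [Jay09] from communication complexity applies. The same law is also the Bayesian prediction for the real agent's experiment, so the standard redundancy bound for mixtures (see, e.g., [YB99]) controls the total error.

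For the matching lower bounds, we let the agents meet at a random point to which each of them contributes one coordinate. A team always meets, whereas a single agent almost never reaches the same point twice. For the tabular lower bound, we build an MDP in which two agents repeatedly exchange the roles of explorer and backup.

### 1.3 Notations

We write $[m]=\{1,\dots,m\}$. Logarithms are natural unless a base is shown. The symbols $c$ and $C$ denote positive absolute constants, whose values may differ between statements. For distributions $P,Q$ on a finite set, let $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$. We use the standard inequalities
$$\mathrm{TV}(P,Q)^2\le h(P,Q)^2\le \mathrm{KL}(P\|Q),\qquad \mathrm{TV}(P,Q)^2\le \tfrac12\mathrm{KL}(P\|Q).\tag{1}$$

## 2 Framework: Setup and Goal

This section defines the model and the speed-up, and states two known tools.

### 2.1 The setup

Fix finite sets of states $\mathcal S$ and actions $\mathcal A$. An MDP $M$ specifies, for each state and action, the joint law of a reward in $\{0,1\}$ and a next state. The learner knows a class $\mathcal M$ that contains the true MDP.

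**Teams.** A team consists of $k$ agents that start at a common state. At each step, a *strategy* selects one action for each agent, at random if desired, based on the history of the whole team. Given these actions, the agents' rewards and transitions are drawn independently from the true MDP. After $t$ steps the strategy outputs an answer. The $k$ trajectories form the *transcript*. Computation and communication are free, and the agents have no reset operation.

**Episodic MDPs.** An MDP is *episodic of length $H$* if its states form layers $0,\dots,H-1$, layer $0$ consists of a single root, and every transition leads to the next layer modulo $H$. In an episodic class, all members have the same layers. A deterministic policy $\mathcal S\to\mathcal A$ is *$\varepsilon$-optimal* if its expected reward in one episode is within $\varepsilon$ of the maximum.

When we describe an MDP, rewards that are not mentioned are zero. An action that is not mentioned at a state duplicates a fixed action that is.

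### 2.2 Learner's goal

A *task* assigns to each $M\in\mathcal M$ a set of acceptable answers. Examples include finding an $\varepsilon$-optimal policy, estimating a parameter, and testing a hypothesis.

Let $T_k(\delta)$ be the least $t\ge1$ for which some $t$-step strategy for $k$ agents gives an acceptable answer with probability at least $1-\delta$, for every $M\in\mathcal M$ and every initial state. When $T_k(1/4)$ is finite, the *speed-up* is
$$\mathsf{Sp}_k=\frac{T_1(1/3)}{T_k(1/4)}.$$
We allow the single agent a slightly larger error because the confidence of a general task need not be improvable by repetition. This convention only strengthens our lower bounds.

**Problem 1 (Limit of concurrent learning).** Is $\mathsf{Sp}_k=O(k)$ for every class and task? If not, how large can $\mathsf{Sp}_k$ be when $|\mathcal M|\le N$?

**Remark (Replaying a team).** Suppose the class is episodic and the team communicates only at the root. A single agent can walk to the root and then perform the team's episodes one after another. This reproduces a $t$-step transcript in at most $H+kH\lceil t/H\rceil$ steps. A superlinear saving in episodes therefore requires communication within an episode.

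### 2.3 Auxiliary definitions and lemmas

An *environment* $E$ for one agent gives the law of its next reward and state as a function of its own past and its current action. For a trajectory $\tau_i$, let $E(\tau_i)$ be the product of these conditional probabilities along $\tau_i$.

Every MDP is an environment. A distribution $w$ on a finite class also defines an environment $E_w$, which draws a hidden $M\sim w$ once and then follows $M$. It satisfies
$$E_w(\tau_i)=\sum_M w(M)\,M(\tau_i).$$

Fix a strategy and an initial state. If agent $i$ is placed in environment $E_i$, then the transcript $\tau=(\tau_1,\dots,\tau_k)$ has probability
$$\alpha(\tau)\prod_{i=1}^kE_i(\tau_i).\tag{2}$$
Here $\alpha(\tau)$ is the product of the strategy's action probabilities, and it does not depend on the environments.

The next lemma is due to Jayram [Jay09]. It rests on the cut-and-paste identity of [BJKS04], and it was applied to distributed estimation in [BGM+16].

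**Lemma 1 (Changing one agent at a time).** Fix two environments $E$ and $E'$. For $A\subseteq[k]$, let $P_A$ be the law of the transcript when the agents in $A$ are placed in $E$ and the others in $E'$. Then
$$h(P_{[k]},P_\emptyset)^2\le4\sum_{i=1}^kh(P_{\{i\}},P_\emptyset)^2.$$

We also need the standard fact that small, almost independent sample spaces exist (cf. [NN93]).

**Definition (Balanced table).** A table $\xi:[J]\times U\to\{\pm1\}$ is *$m$-balanced* if the following holds for all $r\le m$, all distinct $u_1,\dots,u_r\in U$, and all signs $\sigma_1,\dots,\sigma_r$. The fraction of rows $j$ with $\xi(j,u_i)=\sigma_i$ for every $i$ lies between $0.9\cdot2^{-r}$ and $1.1\cdot2^{-r}$.

**Lemma 2.** If $|U|\ge m$ and $J>300\cdot2^m\log\big(2(2|U|)^m\big)$, then an $m$-balanced table exists.

Both lemmas are proved in Section 4.6 for completeness.

## 3 Main Results

Section 3.1 gives a simple example with two agents. Section 3.2 solves Problem 1. Section 3.3 treats the case of known dynamics.

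### 3.1 Warm up: Two agents and a lock

Consider a combination lock with two lanes that open with the same $L$-bit key. One lane displays each odd bit just before that bit is requested, and the other lane does the same for the even bits. Two agents, one in each lane, open the lock at the first attempt. A single agent must guess every other bit. The example is in the spirit of pointer chasing [NW93].

**Theorem 3 (Two agents).** For every $L\ge C$ there is a class of $2^L$ deterministic episodic MDPs, with two actions and at most $8L+1$ states, for which finding a $\frac12$-optimal policy has $\mathsf{Sp}_2\ge cL$.

Thus no function of $k$ alone bounds the speed-up.

### 3.2 General model classes

Algorithm 1 turns any team strategy into a strategy for one agent. It uses the team strategy as a black box.

> **Algorithm 1: One agent with simulated teammates**
>
> **Input:** a finite class $\mathcal M$, a $t$-step strategy for $k$ agents, and a number of blocks $K$.
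>
> 1. Let $w_1$ be uniform on $\mathcal M$.
> 2. For $j=1,\dots,K$:
>    - Let $s_j$ be the current state, and choose $I_j\in[k]$ uniformly.
>    - For each $i\ne I_j$, draw $M_i\sim w_j$ independently.
>    - Run the team strategy from $s_j$ for $t$ steps. Play agent $I_j$ in the real MDP, and simulate every other agent $i$ in $M_i$.
>    - With $\tau^{(j)}$ the real trajectory, set $w_{j+1}(M)\propto w_j(M)\,M(\tau^{(j)})$.
> 3. Choose $j\in[K]$ uniformly, and draw $M_1,\dots,M_k\sim w_j$ independently.
> 4. Simulate the whole team from $s_j$, with agent $i$ in $M_i$, and **return** its answer.

**Theorem 4 (Serialization).** For every class of at most $N$ MDPs with $N\ge2$, every task, and all $\delta,\eta\in(0,1)$,
$$T_1(\delta+\eta)\le\left\lceil\frac{4k\log N}{\eta^2}\right\rceil T_k(\delta).$$

The independence of the draws is important for the analysis. If all the teammates shared one sampled model, the real agent's experiment could be tailored to that model, and refuting it might say little about the rest of the class.

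The next theorem shows that the two factors $k$ and $\log N$ are needed simultaneously.

**Theorem 5 (Matching separation).** Let $k\ge2$, $N\ge\max\{k^2,C\}$, and $0<\varepsilon\le1/(k\log N)$. There is a class of at most $N$ episodic MDPs of length $3$ for which finding an $\varepsilon$-optimal policy satisfies
$$T_k(1/4)\le4\qquad\text{and}\qquad T_1(1/3)\ge ck\log N.$$

The number of actions in this construction is exponential in $k$. Taking $\delta=1/4$ and $\eta=1/12$ in Theorem 4, we obtain the answer to Problem 1.

**Corollary 6.** For $k\ge2$ and $N\ge\max\{k^2,C\}$, the supremum of $\mathsf{Sp}_k$ over all tasks and all classes of at most $N$ MDPs is $\Theta(k\log N)$.

### 3.3 Known dynamics

Suppose now that the transition probabilities are known, together with a map $\phi$ from $\mathcal S$ onto $[d]$. We call $\phi(s)$ the *type* of $s$. A step taken from $s$ yields an independent $\mathrm{Bernoulli}(\mu_{\phi(s)})$ reward, where $\mu\in[0,1]^d$ is unknown. The task of *$\varepsilon$-reward estimation* is to output $\hat\mu$ with $\|\hat\mu-\mu\|_\infty\le\varepsilon$. Throughout, $0<\varepsilon\le1/12$.

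Even the reward vectors in $\{0,1\}^d$ number $2^d$, so Theorem 4 suggests a limit of order $kd$. The true dependence on $d$ is logarithmic.

**Theorem 7 (Reward estimation).**

(a) Every instance with $d$ types satisfies $T_1(1/4)\le\lceil400k\log(16d)\rceil\,T_k(1/4)$.

(b) For every $k\ge2$, $d\ge\max\{k^2,C\}$ and $\varepsilon$, there is an episodic instance with $d$ types and $\mathsf{Sp}_k\ge ck\log d$.

Part (b) lets many states share a type. The most restrictive case is the *tabular* one, in which each state has its own type. It is closely tied to the *$k$-agent cover time*. This is the expected time until every state has been visited, minimized over strategies and maximized over the initial state.

**Theorem 8 (Tabular separation).** For every $k\ge2$, $n\ge\max\{k^2,C\}$ and $\varepsilon$, there are known dynamics with at most $n$ states and three actions for which tabular $\varepsilon$-reward estimation has
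$$\mathsf{Sp}_k\ge ck\log\log n.$$
The ratio of the one-agent cover time to the $k$-agent cover time is also at least $ck\log\log n$.

## 4 Proofs

We prove the theorems in order, and then the two lemmas. A strategy can always be lengthened by ignoring extra steps, so it suffices to rule out a single horizon in each lower bound.

### 4.1 Proof of Theorem 3

**Construction.** Let $\theta\in\{0,1\}^L$, $\mathcal A=\{0,1\}$ and $H=2L+1$.

- At the root, action $\ell$ selects a lane and leads to $(\ell,1)$.
- From $(\ell,j)$, either action leads to $(\ell,j,\theta_j)$ if $j\equiv\ell\pmod2$, and to $(\ell,j,0)$ otherwise.
- From $(\ell,j,\cdot)$ with $j<L$, action $\theta_j$ leads to $(\ell,j+1)$. The other action leads to a dead track, which has one state per layer and ends at the root.
- From $(\ell,L,\cdot)$, both actions lead to the root, and action $\theta_L$ pays $1$.

**The team.** The two agents walk to the root and take different lanes. Each bit is displayed to one of them before it is requested. They learn $\theta$ in one episode, so $T_2(1/4)\le2H$.

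**One agent.** Let $\theta$ be uniform, and start at the root. Call a bit *exposed* once it has been displayed or requested. The exposed bits form a prefix of $\theta$. Given the history, the remaining bits are uniform.

Call a request for an unexposed bit a *guess*. Each guess is wrong with probability $1/2$, and no further guess occurs in that episode after a wrong one. Hence the number $G$ of guesses in an episode has mean at most $2$. The bits newly exposed in an episode are consecutive, and every second one is guessed. There are thus at most $2G+1$ of them, which is at most $5$ in expectation.

After $K$ episodes, the probability that at least $L-3$ bits are exposed is at most $5K/(L-3)$. Otherwise the last four bits are still uniform. The lane chosen by the output policy hides two of these four, so the policy has value $1$ with probability at most $1/4$, and has value $0$ otherwise.

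Success probability $2/3$ therefore requires $K\ge(L-3)/12$. It follows that $T_1(1/3)\ge\big((L-3)/12-1\big)H$. ∎

### 4.2 Proof of Theorem 4

Let $t=T_k(\delta)$, which we may assume to be finite. Run Algorithm 1 with a corresponding strategy and with $K=\lceil4k\log N/\eta^2\rceil$. It takes $Kt$ real steps. Let $M^\star$ be the true MDP, and let $\mathcal F_j$ denote everything that happened before block $j$. Both $s_j$ and $w_j$ are determined by $\mathcal F_j$.

For $A\subseteq[k]$, let $P^j_A$ be the law of the team's transcript from $s_j$ when the agents in $A$ are placed in $M^\star$ and the others in $E_{w_j}$. Three cases matter:

- $P^j_{[k]}$ is the law of a real team's transcript.
- $P^j_{\{i\}}$ is the law of the transcript of block $j$, given $\mathcal F_j$ and $I_j=i$.
- $P^j_\emptyset$ is the law of the final simulation if block $j$ is selected.

By (2) and the update rule, when $I_j=i$ the transcript $\tau$ of block $j$ satisfies
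$$\frac{w_{j+1}(M^\star)}{w_j(M^\star)}=\frac{M^\star(\tau_i)}{E_{w_j}(\tau_i)}=\frac{P^j_{\{i\}}(\tau)}{P^j_\emptyset(\tau)}.$$
All these quantities are positive almost surely. Taking logarithms and expectations gives
$$\mathbb E\left[\log\frac{w_{j+1}(M^\star)}{w_j(M^\star)}\,\middle|\,\mathcal F_j\right]=\frac1k\sum_{i=1}^k\mathrm{KL}\big(P^j_{\{i\}}\,\|\,P^j_\emptyset\big)\ge\frac1{4k}\,\mathrm{TV}\big(P^j_{[k]},P^j_\emptyset\big)^2,$$
where the inequality uses (1) and Lemma 1.

Sum over $j$. The left side telescopes, and $w_1(M^\star)\ge1/N$ while $w_{K+1}(M^\star)\le1$. Therefore
$$\frac1K\sum_{j=1}^K\mathbb E\Big[\mathrm{TV}\big(P^j_{[k]},P^j_\emptyset\big)^2\Big]\le\frac{4k\log N}K\le\eta^2.\tag{3}$$

The team's guarantee holds from every initial state, so its error under $P^j_{[k]}$ is at most $\delta$. Its error under $P^j_\emptyset$ is then at most $\delta+\mathrm{TV}(P^j_{[k]},P^j_\emptyset)$. Averaging over the selected block, and using (3) with Jensen's inequality, bounds the error of Algorithm 1 by $\delta+\eta$. ∎

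### 4.3 Proof of Theorem 5

**Construction.** Set
$$q=2\lfloor k/2\rfloor,\quad m=\lfloor\tfrac14\log_2N\rfloor,\quad b=50m^2,\quad J=\lfloor N/2\rfloor,\quad\gamma=\min\{1,6/q\},$$
and let $U=[b]^q$. Since $2^m\le N^{1/4}$ and $q\le N^{1/2}$, Lemma 2 provides an $m$-balanced table $\xi:[J]\times U\to\{\pm1\}$ once $N$ is large enough.

The class has one MDP for each $(j,\theta)\in[J]\times\{\pm1\}$. At the root, the agent chooses either an arm or a lane.

- *Arm $a\in\{\pm1\}$.* The reward is $\mathrm{Bernoulli}(2\varepsilon)$ if $a=\theta$, and zero otherwise. The agent returns to the root through two fixed states.
- *Lane $\ell\in[q]$.* The agent moves to $(\ell,v)$, with $v$ uniform on $[b]$. It then chooses an action in $U$. Let $u$ be this action with its $\ell$th coordinate replaced by $v$. We call $u$ the *point* of the episode. With probability $1-\gamma$ the next state is $\bot$. With probability $\gamma$ it is the sign
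$$\xi(j,u)\quad\text{if }\ell\le q/2,\qquad\qquad\theta\,\xi(j,u)\quad\text{if }\ell>q/2.$$
The agent then returns to the root.

A deterministic policy has value $2\varepsilon$ if it selects arm $\theta$, and value $0$ otherwise. The task is therefore to identify $\theta$.

**The team.** The agents reach the root in at most two steps. Agent $\ell\in[q]$ takes lane $\ell$ and announces its draw $v_\ell$. All $q$ agents then play $u=(v_1,\dots,v_q)$.

Except with probability $2(1-\gamma)^{q/2}\le2e^{-3}<1/4$, each half of the team sees a sign. The product of a sign from each half is $\theta$. Hence $T_k(1/4)\le4$.

**One agent.** Let $(j,\theta)$ be uniform. Start at the root, and allow $K=\lfloor m/(100\gamma)\rfloor$ episodes. Since $k/12\le1/\gamma\le k$, for large $N$ we have
$$K\ge ck\log N\qquad\text{and}\qquad2\varepsilon K\le\frac m{50\log N}\le\frac1{100}.$$

Call a transcript *ordinary* if it contains no positive reward, contains at most $m$ signs, and the points of these signs are distinct. We first show that a transcript is ordinary with probability at least $0.97$.

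A positive reward occurs with probability at most $2\varepsilon K\le0.01$. Next, draw in advance one $\mathrm{Bernoulli}(\gamma)$ variable per episode, which decides whether a lane would show a sign in that episode. By Markov's inequality, more than $m$ of these equal $1$ with probability at most $0.01$.

Condition on these variables, and consider two episodes in which they equal $1$. In the later episode, the lane $\ell$ is chosen before $v$ is drawn. The two points can coincide only if $v$ equals the $\ell$th coordinate of the earlier point, which has probability $1/b$. When there are at most $m$ such episodes, a coincidence thus has probability at most $m^2/(2b)=0.01$. This proves the claim.

Now fix an ordinary transcript with $r$ signs, and let $K_a$ be the number of pulls of arm $a$ in it. Up to a factor that does not depend on $\theta$, its probability given $\theta$ is
$$(1-2\varepsilon)^{K_\theta}\,f_\theta,$$
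where $f_\theta$ is the fraction of rows $j$ that agree with the observed signs under $\theta$. The first factor lies in $[0.99,1]$. Because the $r\le m$ points are distinct, $f_\theta$ lies in $[0.9\cdot2^{-r},\,1.1\cdot2^{-r}]$ for both values of $\theta$.

The posterior odds are therefore at most $1.1/(0.9\cdot0.99)<1.25$ in either direction. Any answer is then correct with conditional probability less than $0.56$. The overall success probability is at most $0.59<2/3$, so $T_1(1/3)>3K$. ∎

### 4.4 Proof of Theorem 7

Put $\lambda=\log(16d)$ and $\nu=\lceil\lambda/\varepsilon^2\rceil$. Our estimators average the first $\nu$ rewards of each type. By Hoeffding's inequality, the probability that these rewards are collected and some average is off by more than $\varepsilon$ is at most
$$2de^{-2\lambda}<0.01.\tag{4}$$

#### 4.4.1 Upper bound

Fix a team strategy with $t=T_k(1/4)$ steps and error at most $1/4$, and fix an initial state. Let $P_0$ be the joint law of the transcript and the answer when all means equal $1/2$. Let $N_j$ be the number of rewards of type $j$ that the team sees. Put $m=\lceil\varepsilon^{-2}\rceil$. We claim that
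$$a_j:=\frac1m\,\mathbb E_0\min\{N_j,m\}\ge\frac1{100}\qquad\text{for every }j\in[d].\tag{5}$$

Let $P_j$ be the law when $\mu_j$ is raised to $1/2+3\varepsilon$. Let $P_j'$ be the law when only the first $m$ rewards of type $j$ have this raised mean, with simultaneous rewards ordered by agent. The laws $P_j$ and $P'_j$ agree on the event $\{N_j\le m\}$. By the chain rule and $\varepsilon\le1/12$,
$$\mathrm{KL}(P_0\|P_j')=-\tfrac12\log(1-36\varepsilon^2)\cdot ma_j\le24\varepsilon^2ma_j\le26a_j.$$

Let $B=\{|\hat\mu_j-1/2|\le\varepsilon,\ N_j\le m\}$. Then $P_0(B)\ge3/4-a_j$ and $P_j'(B)=P_j(B)\le1/4$. By (1),
$$\tfrac12\le a_j+\sqrt{13a_j},$$
which implies (5).

The single agent now runs $K=\lceil400k\lambda\rceil$ blocks of $t$ steps. In each block, it plays a uniformly chosen member of a team started at its current state. It simulates the other members using the known dynamics. It feeds the strategy fair coins in place of all rewards, including its own, and records its real rewards separately. The transcript seen by the strategy thus has its law under $P_0$.

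Let $Y_{j,r}$ be the number of real rewards of type $j$ in block $r$, capped at $m$ and divided by $m$. The function $x\mapsto\min\{x,m\}$ is subadditive, so (5) gives
$$\mathbb E[Y_{j,r}\mid\text{earlier blocks}]\ge\frac1{100k}.$$
Using $e^{-y}\le1-(1-e^{-1})y$ for $y\in[0,1]$, we obtain
$$\mathbb P\Big(\sum_{r=1}^KY_{j,r}<\lambda\Big)\le\exp\Big(\lambda-\frac{(1-e^{-1})K}{100k}\Big)\le e^{-\lambda}=\frac1{16d}.$$

With probability at least $15/16$, every type is therefore sampled at least $m\lambda$ times, and hence at least $\nu$ times. Together with (4), the error is less than $1/4$. ∎

#### 4.4.2 Lower bound

**Construction.** Set
$$g=\lfloor k/2\rfloor,\quad m=\lfloor\tfrac14\log_2d\rfloor,\quad K=gm,\quad b=50K^2,\quad J=\lfloor(d-1)/g\rfloor.$$
For large $d$ we have $J\ge\sqrt d$, so Lemma 2 provides an $m$-balanced table $\xi:[J]\times[b]^2\to\{\pm1\}$. Index $gJ$ of the types by pairs $(a,j)\in[g]\times[J]$. Call the remaining types *common*. There is at least one common type.

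At the root, the agent chooses a group $a\in[g]$ and a lane $\ell\in\{1,2\}$. It moves to $(a,\ell,v)$, with $v$ uniform on $[b]$. It then chooses an element of $[b]^2$, whose $\ell$th coordinate is replaced by $v$ to give the point $u$.

The agent next follows a path of $d\nu$ states, specific to $(a,\ell,u)$, back to the root. This path contains $\nu$ states of each type $(a,j)$ with $\xi(j,u)=(-1)^\ell$, and $\nu$ states of each common type. All remaining states of the MDP have one fixed common type. The episode length is $H=d\nu+2$.

**The team.** After walking to the root, assign two agents to each group, one per lane. They exchange their draws and go to the same point. Together their paths contain all the types of the group and all the common types. By (4), $T_k(1/4)\le2H$.

**One agent.** Let $\mu$ be uniform on $\{0,1\}^d$. Start at the root, and allow $K$ episodes. As in Section 4.3, the $K$ points are distinct except with probability $K^2/(2b)=0.01$.

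Suppose they are distinct. Some group $a$ is chosen in at most $m$ episodes. Let $\ell_e$ and $u_e$ be the lanes and points of those episodes. Since $\xi$ is balanced, some row $j$ satisfies $\xi(j,u_e)=-(-1)^{\ell_e}$ for all of them. Type $(a,j)$ is then never sampled.

Given the transcript, the mean of an unsampled type is uniform on $\{0,1\}$. The success probability is thus at most $0.51$. Hence $T_1(1/3)>KH$, and $\mathsf{Sp}_k\ge K/2\ge ck\log d$. ∎

### 4.5 Proof of Theorem 8

#### 4.5.1 Construction and an auxiliary result

Set
$$g=\max\{1,\lfloor k/4\rfloor\},\quad L=\Big\lfloor\frac{n-1-g}{2g}\Big\rfloor,\quad\nu=\Big\lceil\frac{\log(16n)}{\varepsilon^2}\Big\rceil,\quad D=n\nu.$$
Then $g\ge k/8$ and $L\ge\sqrt n-2$.

The MDP has a slow state $z$, selector states $o_1,\dots,o_g$, and $g$ disjoint *strips*. Each strip has *field* states $x_1,\dots,x_L$ and *road* states $y_1,\dots,y_L$. Any symbol whose index is out of range stands for $z$. The actions are *wait*, *advance* and *enter*. Waiting keeps the agent in place. The other two actions act as follows.

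| State | advance | enter |
|---|---|---|
| $z$ | $o_1$ with probability $1/D$, otherwise $z$ | same as advance |
| $o_a$ | $o_{a+1}$ | $y_1$ of strip $a$ |
| $y_i$ | $y_{i+1}$ | $x_i$ |
| $x_i$ | $x_{i+1}$ or $y_{i+2}$, each with probability $1/2$ | same as advance |

We call the move $x_i\to y_{i+2}$ a *slip*. A *pass* through a strip lasts from entering it until reaching $z$. After a slip at $x_i$, the agent cannot reach $x_{i+1}$ in the same pass.

**Lemma 9.** Let $p=\lfloor\frac12\log_2\log_2L\rfloor$ with $L\ge C$. Fix a strip, and a single-agent strategy that almost surely makes at least $p$ passes through it. The probability that the first $p$ passes visit all of its field states is at most $0.01$.

*Proof.* Draw independent fair coins $\omega_{r,i}$, for $r\in[p]$ and $i\in[L]$. The coin $\omega_{r,i}$ decides whether the agent slips if it leaves $x_i$ during pass $r$. Each coin is used at most once, so this realizes the dynamics.

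Let $R_r$ be the set of indices of the field states that are unvisited before pass $r$. Put $w=2^p$, and choose $\lfloor L/w\rfloor$ disjoint windows of $w$ consecutive indices. Call a window $W$ *hostile in pass $r$* if, whenever $i,i+1\in W$,
$$\omega_{r,i}\text{ prescribes a slip}\iff i+1\in R_r.$$

Condition on the history before pass $r$ and on all the coins of earlier passes. Then $R_r$ is fixed, and the coins of pass $r$ are still independent and fair. So the windows are hostile in pass $r$ independently, each with probability $2^{-(w-1)}$. The indicators of hostility are therefore independent over all windows and passes. For large $L$, the probability that no window is hostile in all $p$ passes is at most
$$\exp\big(-\lfloor L/w\rfloor\,2^{-pw}\big)\le0.01,$$
because $w\le\sqrt{\log_2L}$ and $pw=o(\log L)$.

Suppose $W$ is hostile in pass $r$, and let $i<i'$ be consecutive elements of $R_r\cap W$. If the agent visits $x_i$ in this pass, it stays in the field until $x_{i'-1}$ and then slips, so it misses $x_{i'}$. Thus the pass visits no two consecutive elements of $R_r\cap W$, and
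$$|R_{r+1}\cap W|\ge\big\lfloor|R_r\cap W|/2\big\rfloor.$$
Since $|R_1\cap W|=2^p$, a window that is hostile in all $p$ passes still contains an unvisited state after them. ∎

#### 4.5.2 Proof of Theorem 8

**The team.** The following strategy works from any initial positions.

First, every agent advances to $z$ and waits there until time $n+\nu$.

Next, for $3D$ steps the agents try to leave $z$, and those who succeed wait at $o_1$. Each agent fails with probability at most $e^{-3}$. By Markov's inequality, fewer than $2g$ agents succeed with probability at most
$$\frac{ke^{-3}}{k-2g+1}\le2e^{-3}<0.1.$$

Finally, send one pair of agents through the selectors to $y_1$ of each strip. One member enters $x_1$, and the other advances to $y_2$. Suppose the pair occupies $\{x_i,y_{i+1}\}$ with $i<L$. The field agent advances while its partner waits.

- If the field agent reaches $x_{i+1}$, its partner advances to $y_{i+2}$.
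- If the field agent slips to $y_{i+2}$, its partner enters $x_{i+1}$.

In both cases the pair now occupies $\{x_{i+1},y_{i+2}\}$. It therefore visits the whole strip with certainty. The pair assigned to strip $g$ also visits all the selectors.

Let each pair wait for $\nu$ steps at $o_1$ and after each of its moves. A pair makes at most $2n$ moves, so this last phase takes at most $(2n+1)(\nu+1)\le6D$ steps. With probability at least $0.9$, every state is thus sampled $\nu$ times within $11D$ steps in total.

The bound (4), with $n$ in place of $d$, gives $T_k(1/4)\le11D$. Repeating the strategy until it succeeds shows that the $k$-agent cover time is at most $13D$.

**One agent.** Let $\mu$ be uniform on $\{0,1\}^{\mathcal S}$. Start at $z$, and allow $t=\lfloor gpD/40\rfloor$ steps. For the analysis, continue after time $t$ by passing through the strips in rotation, so that Lemma 9 applies to each strip. The rewards are independent of the transition coins, so in that lemma they serve only as internal randomness.

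Call a strip *easy* if its first $p$ passes visit all its field states. By Lemma 9 and Markov's inequality, more than $g/2$ strips are easy with probability at most $0.02$. Otherwise, visiting every state requires more than $gp/2$ passes.

Each pass requires a separate departure from $z$. The expected number of departures by time $t$ is at most $t/D\le gp/40$. So there are more than $gp/2$ departures with probability at most $0.05$.

Hence all states are visited by time $t$ with probability at most $0.07$, for every strategy. This shows that the one-agent cover time is at least $0.93t$. Moreover, the mean of an unvisited state is uniform on $\{0,1\}$ given the transcript. Reward estimation therefore succeeds with probability at most $0.57$, and $T_1(1/3)>t$.

Since $gp\ge ck\log\log n$, both claims follow. ∎

### 4.6 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We follow [Jay09]. For disjoint $A,B\subseteq[k]$, the factorization (2) gives $P_A(\tau)P_B(\tau)=P_{A\cup B}(\tau)P_\emptyset(\tau)$ for every $\tau$. With $v_A=\sqrt{P_A}-\sqrt{P_\emptyset}$, it follows that
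$$\|v_A-v_B\|_2^2=2-2\big\langle\sqrt{P_A},\sqrt{P_B}\big\rangle=\|v_{A\cup B}\|_2^2.$$

Let $A_1,\dots,A_q$ be disjoint sets, with $q$ even. Then
$$\sum_{i<j}\|v_{A_i\cup A_j}\|_2^2=\sum_{i<j}\|v_{A_i}-v_{A_j}\|_2^2\le q\sum_i\|v_{A_i}\|_2^2.$$
A uniformly random perfect matching of $[q]$ contains each pair with probability $1/(q-1)$. So the sets can be merged in pairs in such a way that the sum of squared norms grows by a factor of at most $q/(q-1)$.

Start with the $k$ singletons, add empty sets until their number is a power of two, and merge until only $[k]$ remains. The total factor is at most $\prod_{\ell\ge1}(1-2^{-\ell})^{-1}$. This is at most $4$, since
$$\prod_{\ell\ge1}(1-2^{-\ell})\ge\tfrac12\Big(1-\sum_{\ell\ge2}2^{-\ell}\Big)=\tfrac14.\qquad∎$$

*Proof of Lemma 2.* Fill the table with independent fair signs. Fix $m$ distinct columns and $m$ signs. The number of matching rows is binomial with mean $J2^{-m}$. By the Chernoff bound, it differs from its mean by more than a tenth of the mean with probability at most $2\exp(-J2^{-m}/300)$.

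There are at most $(2|U|)^m$ choices of columns and signs, so with positive probability no such deviation occurs. The condition for $r<m$ follows by adding $m-r$ columns and summing over their signs. ∎

## 5 Conclusion and Future Research

We determined how much a team can gain over a single learner. For a class of $N$ MDPs, the largest speed-up of $k$ agents is of order $k\log N$. For estimating $d$ reward parameters under known dynamics, it is of order $k\log d$. The gain can be superlinear even when the task is only to visit the states of a known MDP. Consequently, a single-agent lower bound for a given class cannot in general be divided by $k$ to obtain a lower bound for a communicating team. Theorems 4 and 7(a) show that such a transfer is valid after a further logarithmic loss.

Several questions remain. In the tabular case with known dynamics, there is a gap between $k\log\log n$ and $k\log n$. Theorem 5 uses exponentially many actions and a small $\varepsilon$, whereas Theorem 3 needs neither for $k=2$. We do not know whether small MDPs attain the full order $k\log N$ for large $k$. The regime in which the agents outnumber the models is also open. Finally, Algorithm 1 maintains a posterior over the whole class, and it would be useful to know for which structured classes a team can be serialized efficiently.

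## References

[AAK+11] N. Alon, C. Avin, M. Koucký, G. Kozma, Z. Lotker, and M. R. Tuttle. Many random walks are faster than one. *Combinatorics, Probability and Computing*, 2011. Numbering follows arXiv:0705.0467.

[BGM+16] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

[BJKS04] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 2004.

[BLM26] I. Barnea, O. Levy, and Y. Mansour. The horizon threshold in cooperative multi-agent reward-free exploration. arXiv:2602.01453, 2026.

[BS94] M. A. Bender and D. K. Slonim. The power of team exploration: two robots can learn unlabeled directed graphs. *FOCS*, 1994.

[DVR18] M. Dimakopoulou and B. Van Roy. Coordinated exploration in concurrent reinforcement learning. *ICML*, 2018.

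[DZMR25] V. De Paola, R. Zamboni, M. Mutti, and M. Restelli. Enhancing diversity in parallel agents: a maximum state entropy exploration story. *ICML*, 2025.

[ER09] K. Efremenko and O. Reingold. How well do random walks parallelize? *APPROX-RANDOM*, 2009.

[ES11] R. Elsässer and T. Sauerwald. Tight bounds for the cover time of multiple random walks. *Theoretical Computer Science*, 2011.

[GB15] Z. Guo and E. Brunskill. Concurrent PAC RL. *AAAI*, 2015.

[HS21] J. Hermon and P. Sousi. Covering a graph with independent walks. arXiv:2104.00665, 2021.

[Jay09] T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. *APPROX-RANDOM*, 2009.

[LRM22] T. Lancewicki, A. Rosenberg, and Y. Mansour. Cooperative online learning in stochastic and adversarial MDPs. *ICML*, 2022.

[MFR24] Z. Mhammedi, D. J. Foster, and A. Rakhlin. The power of resets in online reinforcement learning. *NeurIPS*, 2024.

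[NN93] J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM Journal on Computing*, 1993.

[NW93] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.

[PP16] J. Pazis and R. Parr. Efficient PAC-optimal exploration in concurrent, continuous state MDPs with delayed updates. *AAAI*, 2016.

[RSS23] N. Rivera, T. Sauerwald, and J. Sylvester. Multiple random walks on graphs: mixing few to cover many. *Combinatorics, Probability and Computing*, 2023.

[SNB+13] D. Silver, L. Newnham, D. Barker, S. Weller, and J. McFall. Concurrent reinforcement learning from customer interactions. *ICML*, 2013.

[YB99] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.
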